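# Mollified log-Sobolev constants at small noise: gaps, self-similarity, and walk dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf Y$ be a bounded random vector in $\mathbb R^d$, let $\mathbf Z$ be an independent standard normal vector, and let $c(t)$ be the optimal log-Sobolev constant of $\mathbf Y+\sqrt t\,\mathbf Z$. We study $c(t)$ as $t\downarrow0$, with the law $\mu$ of $\mathbf Y$ held fixed. For every $\mu$, we show that $t\log c(t)\to\delta^2/8$, where $\delta$ is the widest gap in the support. If $\mu$ is self-similar with the open set condition, and is not uniform on a relatively open subset of its affine hull, then $c(t)$ grows at least like a power of $1/t$; it grows at most like a power when the support is connected. Both power bounds also hold for Ahlfors regular measures of dimension strictly between $1$ and $2$ with linearly connected support. For Ahlfors regular measures carrying a sub-Gaussian heat kernel of walk dimension $\beta$, we prove that $c(t)\asymp t^{1-\beta/2}$.

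## 1. Introduction

A compactly supported probability measure $\mu$ on $\mathbb R^d$ need not satisfy a log-Sobolev inequality, but its convolution with a Gaussian always does. Write $\gamma_t$ for the centered Gaussian of covariance $tI$ (and for its density), and put $\mu_t=\mu*\gamma_t$. Let $c(t)$ and $c_P(t)$ be the least constants such that
$$\mathrm{Ent}_{\mu_t}(f^2)\le c(t)\int|\nabla f|^2\,d\mu_t,\qquad \mathrm{Var}_{\mu_t}(f)\le c_P(t)\int|\nabla f|^2\,d\mu_t$$
for all Lipschitz $f$. Then $2t\le 2c_P(t)\le c(t)$. Finiteness of $c(t)$ is due to Zimmermann [Zi13] on the line and to Wang and Wang [WW16] in general. Kemp and Zimmermann [KZ14] gave an explicit bound in $\mathbb R^d$ and applied it, with $t\downarrow0$, to random matrices with correlated entries.

Later quantitative work has mostly followed two lines:

- *Worst-case bounds* over all measures in a ball of radius $R$. These are now dimension-free [BGMZ18, CCN21]. They are necessarily exponential in $R^2/t$, as two-point measures show.
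- *Smooth supports.* For measures on manifolds, there are log-Sobolev bounds in terms of the intrinsic geometry [BMRR20], and small-noise expansions of the density of $\mu_t$ [BD26].

Mollification is needed most for singular measures, and here the two lines say little. For the natural measure on the Sierpiński gasket, for example, the general bounds give only $c(t)\le e^{C/t}$. We ask the following question. *For a fixed $\mu$, how fast does $c(t)$ really blow up, and which features of $\mu$ decide the rate?*

Let $K=\operatorname{supp}\mu$. Its *gap* $\delta$ is the supremum of $\operatorname{dist}(A,K\setminus A)$ over nonempty proper subsets $A\subset K$, with $\delta=0$ if $K$ is a point. Thus $\delta=0$ exactly when $K$ is connected. On the exponential scale, nothing else matters. (All balls $B(x,r)$ below are open.)

**Theorem 1.1.** *For every compactly supported probability measure $\mu$ on $\mathbb R^d$,*
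$$\lim_{t\downarrow0}t\log c(t)=\lim_{t\downarrow0}t\log c_P(t)=\frac{\delta^2}8 .$$
*If $K$ is connected, and $\mu(B(x,r))\ge ar^D$ for some $a,D>0$ and all $x\in K$, $r\le1$, then $c(t)\le Ct^{1-D}$ for $0<t\le1$.*

For connected supports, the question is therefore whether there is a polynomial blow-up at all. Our main theorem shows that there is one for two large classes of measures, which we now recall.

Let $S_i(x)=\lambda_iO_ix+b_i$, for $1\le i\le N$, be similarities with $N\ge2$, $0<\lambda_i<1$ and $O_i$ orthogonal. Let $p_i>0$ sum to $1$. The associated *self-similar measure* is the unique probability measure with $\mu=\sum_ip_i(S_i)_*\mu$. The *open set condition* holds if the sets $S_iU$ are disjoint subsets of $U$, for some nonempty bounded open $U$.

A measure $\mu$ is *Ahlfors $D$-regular* if $\mu(B(x,r))\asymp r^D$ for $x\in K$ and $r\le1$. The set $K$ is *linearly connected* if, for some $\Lambda\ge1$, any $x,y\in K$ lie in a connected subset of $K$ of diameter at most $\Lambda|x-y|$.

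**Theorem 1.2.** *Assume that $\mu$ satisfies one of the following conditions.*

1. *It is self-similar with the open set condition, and it is not the uniform distribution on a relatively open subset of the affine hull of $K$.*
2. *It is Ahlfors $D$-regular with $1<D<2$, and $K$ is linearly connected.*

*Then there is $\alpha>0$ such that $c(t)\ge c_P(t)\ge t^{-\alpha}$ for all sufficiently small $t$. If $K$ is connected, then also $c(t)\le Ct^{1-D}$ for $0<t\le1$, where in case (1) we set $D=\max_i\log p_i/\log\lambda_i$.*

In case (1) the ratios, rotations and weights are arbitrary, so the measure need not be doubling or have any symmetry. The exception is necessary, since $c(t)$ stays bounded as $t\downarrow0$ for the uniform measure on a cube.

When $K$ carries a diffusion with the usual heat kernel bounds, we can identify the power exactly.

**Theorem 1.3.** *Let $\mu$ be Ahlfors $D$-regular, with $D>0$ and $\operatorname{diam}K\le1$. Suppose that a strongly continuous symmetric Markov semigroup $T_s$ on $L^2(\mu)$, with $T_s1=1$, has a kernel $h_s$ satisfying*
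$$a\,s^{-D/\beta}\,\mathbf 1_{\{|x-y|\le s^{1/\beta}\}}\le h_s(x,y)\le a^{-1}s^{-D/\beta}\exp\!\big(-a|x-y|s^{-1/\beta}\big),\qquad 0<s\le1,\tag{1.1}$$
*for some $a>0$ and $\beta\ge2$. Then $c(t)\asymp c_P(t)\asymp t^{1-\beta/2}$ for $0<t\le1$.*

The exponent $\beta$ is the *walk dimension*. Condition (1.1) follows from the standard two-sided sub-Gaussian estimates, which are known for the Sierpiński gasket and carpet [BP88, Ba98, BB99]. On the gasket $\beta=\log5/\log2$, so
$$c(t)\asymp t^{-\log(5/4)/\log4}=t^{-0.160\ldots}.$$
The von Koch curve has $D=\log4/\log3$, and its natural parametrization $\Gamma$ satisfies $|\Gamma(u)-\Gamma(v)|\asymp|u-v|^{1/D}$. Carrying reflected Brownian motion over from $[0,1]$ gives (1.1) with $\beta=2D$. Hence the upper bound $t^{1-D}$ in Theorems 1.1 and 1.2 is attained.

**Remark 1.4.**

1. The limit in Theorem 1.1 is the analogue of the critical-depth formula of Holley, Kusuoka and Stroock [HKS89] for Gibbs measures with a fixed smooth potential. Here the potential depends on $t$, and no regularity of $\mu$ is assumed.
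2. Theorem 1.2 has qualitative predecessors. Self-similar carpets fail Poincaré inequalities (see [MTW13]), and local Poincaré inequalities force uniform rectifiability of Ahlfors regular sets [Az21]. The closest quantitative result we know is the strict inequality $\beta>2$ for generalized Sierpiński carpets [BB99, Ka23]. Theorems 1.2 and 1.3 together recover it. But Theorem 1.2 gives a power gain without assuming that $K$ carries a diffusion at all.
3. Theorem 1.3 is a Gaussian counterpart of the description of $\beta$ by Poincaré constants of approximating graphs [KZ92] and by Besov norms [GHL03]. Section 4.1 uses standard arguments from the latter circle of ideas.
4. The Poincaré lower bound in case (2) can fail without linear connectivity, and it can fail for a non-integer $D>2$; see Section 3.3. We do not treat overlapping self-similar measures. Nor do we prove that $\log c(t)/\log(1/t)$ converges in the generality of Theorem 1.2.

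For the upper bounds, we apply the worst-case inequality only to small pieces of $\mu$, and compare the pieces along a finite graph. For Theorem 1.2, we perturb a linear function at successive scales, removing a fixed fraction of its energy each time. This is related to the use of non-harmonicity of linear functions in [Ka23], and to the Lipschitz perturbations adapted to singular measures in [AM16]. Throughout, constants $C$ may depend on $\mu$ and $d$, but not on $t$ or on the test function.

## 2. Gaps in the Support

### 2.1. Reduction to a Finite Graph

We use the following form of the mollified log-Sobolev inequality [CCN21, Corollary 1], converted to our normalization.

**Theorem 2.1** (Chen, Chewi, Niles-Weed). *If a probability measure is supported in a closed ball of radius $r$, then its convolution with $\gamma_t$ has log-Sobolev constant at most $12(4r^2+t)e^{4r^2/t}$.*

We also need a standard entropy bound. Write $\bar G=\int G\,d\mu$.

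**Lemma 2.2.** *For $q>2$, we have $\mathrm{Ent}_\mu(G^2)\le\big(2+\frac q{q-2}\big)\|G-\bar G\|_{L^q(\mu)}^2$.*

*Proof.* Let $u=G-\bar G$. Rothaus's lemma [BGL14, Lemma 5.1.4] states that $\mathrm{Ent}(G^2)\le\mathrm{Ent}(u^2)+2\|u\|_2^2$. By homogeneity assume $\|u\|_2=1$. Jensen's inequality for the measure $u^2\,d\mu$ gives $\mathrm{Ent}(u^2)\le\frac q{q-2}\log\|u\|_q^2\le\frac q{q-2}\|u\|_q^2$. ∎

Fix $r>0$ and a maximal set of points $x_1,\dots,x_n\in K$ with mutual distances at least $r$. Assign each point of $K$ to a nearest $x_i$. This gives a Borel partition into cells with
$$K\cap B(x_i,r/2)\subset Q_i\subset B(x_i,r).$$
Put $m_i=\mu(Q_i)$ and $m(r)=\inf_{x\in K}\mu(B(x,r/2))$. By compactness $m(r)>0$. Moreover $m_i\ge m(r)$ and $n\le1/m(r)$.

Let $\mathbf Y_i$ have law $\mu(\cdot\mid Q_i)$, with all $\mathbf Y_i$ and $\mathbf Z$ independent. It suffices to test the log-Sobolev inequality on smooth bounded Lipschitz functions. For such a function $f$, set
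$$g_i=\big(\mathbb E f(\mathbf Y_i+\sqrt t\,\mathbf Z)^2\big)^{1/2},\qquad e_i=\mathbb E|\nabla f(\mathbf Y_i+\sqrt t\,\mathbf Z)|^2,\qquad G=\sum_ig_i\mathbf 1_{Q_i},$$
and let $\mathcal I=\int|\nabla f|^2\,d\mu_t=\sum_im_ie_i$.

**Lemma 2.3.** *We have*
$$\mathrm{Ent}_{\mu_t}(f^2)\le12(4r^2+t)e^{4r^2/t}\,\mathcal I+\mathrm{Ent}_\mu(G^2).\tag{2.1}$$
*Whenever $|x_i-x_j|+2r\le L$, we also have*
$$(g_i-g_j)^2\le L^2e^{L^2/8t}(e_i+e_j).\tag{2.2}$$

*Proof.* The measure $\mu_t$ is the mixture of the laws $\nu_i$ of $\mathbf Y_i+\sqrt t\,\mathbf Z$, with weights $m_i$. Hence
$$\mathrm{Ent}_{\mu_t}(f^2)=\sum_im_i\mathrm{Ent}_{\nu_i}(f^2)+\mathrm{Ent}_\mu(G^2),$$
and Theorem 2.1 gives (2.1).

For $0\le s\le1$ and $y_s=(1-s)y_0+sy_1$,
$$\gamma_t(z-y_s)=e^{s(1-s)|y_0-y_1|^2/2t}\,\gamma_t(z-y_0)^{1-s}\gamma_t(z-y_1)^s\le e^{|y_0-y_1|^2/8t}\big(\gamma_t(z-y_0)+\gamma_t(z-y_1)\big).\tag{2.3}$$
By the triangle inequality in $L^2$, followed by Cauchy–Schwarz along a segment,
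$$(g_i-g_j)^2\le\mathbb E\big(f(\mathbf Y_i+\sqrt t\,\mathbf Z)-f(\mathbf Y_j+\sqrt t\,\mathbf Z)\big)^2\le L^2\int_0^1\mathbb E\big|\nabla f\big((1-s)\mathbf Y_i+s\mathbf Y_j+\sqrt t\,\mathbf Z\big)\big|^2\,ds.$$
Applying (2.3) conditionally on $\mathbf Y_i,\mathbf Y_j$ yields (2.2). ∎

### 2.2. The Proof of Theorem 1.1

Join $i$ to $j$ if $|x_i-x_j|\le\delta+2r$. This graph is connected: otherwise the cells of one component would lie at distance greater than $\delta$ from the rest of $K$.

Any two vertices are therefore joined by a simple path with fewer than $n$ edges. Apply (2.2) along this path with $L=\delta+4r$. Each vertex belongs to at most two edges of the path, so
$$\max_{i,j}(g_i-g_j)^2\le2nL^2e^{L^2/8t}\sum_ie_i\le2m(r)^{-2}L^2e^{L^2/8t}\,\mathcal I.$$
Combining this with (2.1) and Lemma 2.2 for $q=4$, we obtain, for all $r,t>0$,
$$c(t)\le12(4r^2+t)e^{4r^2/t}+\frac{8(\delta+4r)^2}{m(r)^2}\exp\!\Big(\frac{(\delta+4r)^2}{8t}\Big).\tag{2.4}$$
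Letting $t\downarrow0$ and then $r\downarrow0$ gives $\limsup t\log c(t)\le\delta^2/8$. If $\delta=0$ and $m(r)\ge a(r/2)^D$, the choice $r=\sqrt t$ gives $c(t)\le Ct^{1-D}$.

It remains to bound $c_P$ from below. When $\delta=0$, the bound $c_P(t)\ge t$ suffices. Otherwise, choose $A\subset K$ with $\rho=\operatorname{dist}(A,K\setminus A)>0$. Both parts are relatively open, so both have positive mass.

For $0<\epsilon<\rho/2$, let $\psi$ equal $0$ up to $\rho/2-\epsilon$, equal $1$ from $\rho/2+\epsilon$ on, and be affine in between. Put $f(x)=\psi(\operatorname{dist}(x,A))$. Then $\mathrm{Var}_{\mu_t}(f)\to\mu(A)\mu(K\setminus A)>0$. The gradient of $f$ vanishes on the open $(\rho/2-\epsilon)$-neighborhood of $K$, so
$$\int|\nabla f|^2\,d\mu_t\le(2\epsilon)^{-2}\,\mathbb P\big(\sqrt t\,|\mathbf Z|\ge\rho/2-\epsilon\big).$$
Hence $\liminf t\log c_P(t)\ge(\rho/2-\epsilon)^2/2$. Let $\epsilon\downarrow0$, and take the supremum over $A$. ∎

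## 3. Power-Law Blow-Up for Rough Measures

### 3.1. Flattening a Linear Function

Call a Radon measure $\nu$ on a Euclidean space $E$ *rough* if there is $\kappa>0$ with the following property. For every $x\in E$, every $0<r\le1$ and every unit vector $\xi\in E$, there is $\phi\in C_c^\infty(B(x,2r))$ such that
$$\|\nabla^2\phi\|_\infty\le\frac1r,\qquad\int\partial_\xi\phi\,d\nu\ge\kappa\,\nu(B(x,r)).\tag{3.1}$$
Hessians are measured in operator norm. Such a function $\phi$ automatically satisfies $|\nabla\phi|\le2$ and $|\phi|\le2r$.

The integral in (3.1) vanishes when $\nu$ is invariant under translations along $\xi$. Roughness says that this invariance fails by a definite amount in every ball and every direction.

**Lemma 3.1.** *Let $\nu$ be rough on $E$, let $\xi\in E$ be a unit vector, and let $R>0$ and $0<r_0\le1$. There are $\theta\in(0,1)$, $C<\infty$ and smooth Lipschitz functions $F_n$ on $E$ such that, for all $n\ge0$,*
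$$\sup_x|F_n(x)-\xi\cdot x|\le r_0,\qquad\|\nabla^2F_n\|_\infty\le\frac{10^n}{r_0},\qquad\int_{B(0,R)}|\nabla F_n|^2\,d\nu\le C\theta^n.$$

*Proof.* Identify $E$ with $\mathbb R^k$, and set
$$b=4^{-k}|B(0,1)|,\qquad\epsilon=\min\Big(\frac1{10},\frac{\kappa b}{200}\Big),\qquad r_n=5^{-n}r_0,\qquad\Omega_n=B(0,R+4r_n).$$
Starting from $F_0(x)=\xi\cdot x$, we construct functions satisfying, at every point,
$$0<|\nabla F_n|\le2^n,\qquad\|\nabla^2F_n\|\le\frac\epsilon{r_n}|\nabla F_n|.\tag{3.2}$$
Write $\mathcal E_n=\int_{\Omega_n}|\nabla F_n|^2\,d\nu$. Suppose $F=F_n$ has been constructed, and put $r=r_n$.

*Choice of balls.* For a uniformly random shift of the lattice $4r\mathbb Z^k$, each point of $E$ lies within distance $r$ of the lattice with probability $b$. We can therefore fix a shift for which
$$\sum_j\int_{B(x_j,r)}|\nabla F|^2\,d\nu\ge b\int_{\Omega_{n+1}}|\nabla F|^2\,d\nu,\tag{3.3}$$
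where $x_j$ runs over the lattice points such that $B(x_j,r)$ meets $\Omega_{n+1}$. The balls $B_j=B(x_j,2r)$ are disjoint. They lie in $\Omega_n$, because $4r_{n+1}+3r<4r$.

*The perturbation.* Write $\nabla F(x_j)=a_j\xi_j$, with $a_j>0$ and $|\xi_j|=1$. Let $\phi_j$ be given by (3.1) for $x_j,r,\xi_j$, and define
$$F_{n+1}=F-\epsilon\sum_ja_j\phi_j.$$
By (3.2) and Gronwall's inequality, on $B_j$ we have
$$|\nabla F-a_j\xi_j|\le(e^{2\epsilon}-1)a_j\le3\epsilon a_j,\qquad|\nabla F_{n+1}-\nabla F|\le2\epsilon a_j.\tag{3.4}$$
In particular, on $B_j$,
$$0.7a_j\le|\nabla F|\le1.3a_j,\qquad\tfrac12a_j\le|\nabla F_{n+1}|\le2|\nabla F|,\qquad\|\nabla^2F_{n+1}\|\le\frac{2.3\,\epsilon a_j}r\le\frac{5\epsilon}r|\nabla F_{n+1}|.$$
Outside these balls nothing changes, so (3.2) holds for $n+1$. This gives the stated Hessian bound. Also $|F_{n+1}-F_n|\le2\epsilon\,2^nr_n$, and these bounds sum to less than $r_0$.

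*The energy.* Expanding the square and using (3.4), we find on $B_j$ that
$$|\nabla F_{n+1}|^2-|\nabla F|^2\le-2\epsilon a_j^2\,\partial_{\xi_j}\phi_j+16\epsilon^2a_j^2.$$
On this ball $2a_j^2\ge|\nabla F|^2$ and $16a_j^2\le33|\nabla F|^2$. So (3.1) gives
$$\int_{B_j}\big(|\nabla F_{n+1}|^2-|\nabla F|^2\big)\,d\nu\le-\epsilon\kappa\int_{B(x_j,r)}|\nabla F|^2\,d\nu+33\epsilon^2\int_{B_j}|\nabla F|^2\,d\nu.$$
Sum over $j$ and use (3.3). Since $|\nabla F_{n+1}|\le2|\nabla F|$ everywhere,
$$\mathcal E_{n+1}\le\int_{\Omega_n}|\nabla F_{n+1}|^2\,d\nu\le(1+33\epsilon^2)\mathcal E_n-\epsilon\kappa b\int_{\Omega_{n+1}}|\nabla F|^2\,d\nu\le(1+33\epsilon^2)\mathcal E_n-\frac{\epsilon\kappa b}4\mathcal E_{n+1}.$$
Thus $\mathcal E_{n+1}\le\theta\mathcal E_n$ with $\theta=(1+33\epsilon^2)/(1+\epsilon\kappa b/4)$. Our choice of $\epsilon$ makes $\theta<1$. ∎

**Corollary 3.2.** *Let $\pi$ be the orthogonal projection onto a subspace $E\subset\mathbb R^d$. Suppose $\pi_*\mu$ is not a point mass, and $\pi_*\mu\le C\nu$ for a rough measure $\nu$ on $E$. Then there is $\alpha>0$ such that $c_P(t)\ge t^{-\alpha}$ for all sufficiently small $t$.*

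*Proof.* Choose a unit vector $\xi\in E$ such that $\xi\cdot\mathbf Y$ has standard deviation $\sigma>0$, where $\mathbf Y\sim\mu$. Apply Lemma 3.1 with $r_0=\min(1,\sigma/2)$ and $K\subset B(0,R)$, and let $f=F_n\circ\pi$.

Since $f$ is uniformly within $r_0$ of $\xi\cdot x$, we have $\mathrm{Var}_{\mu_t}(f)\ge\sigma^2/4$. On the other hand,
$$\int|\nabla f|^2\,d\mu_t\le2\int|\nabla f|^2\,d\mu+2dt\,\|\nabla^2f\|_\infty^2\le C(\theta^n+100^nt).$$
For $t\le1$, take the largest $n$ with $t\le(\theta/100)^n$. The right side is then at most $Ct^{\alpha_0}$, where $\alpha_0=\log(1/\theta)/\log(100/\theta)$. Any $\alpha\in(0,\alpha_0)$ will do. ∎

### 3.2. The Proof of Theorem 1.2

We begin with the self-similar case. For a word $v=i_1\cdots i_n$, write $S_v=S_{i_1}\circ\cdots\circ S_{i_n}$. Let $\lambda_v$ and $O_v$ be its ratio and orthogonal part, and let $p_v=p_{i_1}\cdots p_{i_n}$. We use the following result from [Sc94].

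**Theorem 3.3** (Schief). *Under the open set condition, the bounded open set $U$ can be chosen to meet $K$.*

Fix such a set $U$. The affine hull of $K$ is invariant under each $S_i$, and the intersection of $U$ with it is again a valid open set. Orthogonal projection onto the hull can only decrease $c_P(t)$. For the lower bound we may therefore assume that $K$ affinely spans $\mathbb R^d$.

We have $K\subset\overline U$. A long initial segment of the address of a point of $K\cap U$ is a word $w$ with $S_w\overline U\subset U$. The address of a $\mu$-random point consists of i.i.d. letters, so it almost surely contains $w$. Hence $\mu(U)=1$. The images of $U$ under distinct words of the same length are disjoint, and therefore
$$\mu|_{S_vU}=p_v(S_v)_*\mu\qquad\text{for every word }v.\tag{3.5}$$

The measure $\mu$ need not be rough: consider the product of a gasket and an interval. So we first separate its flat directions. Define
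$$V=\Big\{\xi\in\mathbb R^d:\int\partial_\xi\phi\,d\mu=0\ \text{ for all }\phi\in C_c^\infty(U)\Big\},\qquad E=V^\perp.$$
Testing against $\phi\circ S_i^{-1}$ and using (3.5) shows that $O_i^{-1}V\subset V$. Thus every $O_v$ preserves both $V$ and $E$.

**Lemma 3.4.** *There is $\kappa>0$ with the following property. For every $x\in\mathbb R^d$, every $0<r\le\operatorname{diam}U$ and every unit vector $\xi\in E$, some $\phi\in C_c^\infty(B(x,3r/2))$ satisfies*
$$\|\nabla^2\phi\|_\infty\le\frac1r,\qquad\int\partial_\xi\phi\,d\mu\ge\kappa\,\mu(B(x,r)).$$

*Proof.* No unit vector of $E$ belongs to $V$. By compactness of the unit sphere of $E$, there is $\kappa_0>0$ such that each unit $\zeta\in E$ admits $\phi_\zeta\in C_c^\infty(U)$ with $\|\nabla^2\phi_\zeta\|_\infty\le1$ and $\int\partial_\zeta\phi_\zeta\,d\mu\ge\kappa_0$.

We may assume $\mu(B(x,r))>0$. Consider the words $v$ satisfying $\lambda_v\operatorname{diam}U<r/2$ and having no proper prefix with this property. The sets $S_vU$ are disjoint, have masses $p_v$, and together carry $\mu$. Their ratios satisfy $\lambda_v\ge\kappa_1r$, where $\kappa_1=\min_i\lambda_i/(2\operatorname{diam}U)$.

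Each of these sets that meets $B(x,r)$ lies in $B(x,3r/2)$. Comparing volumes, their number is at most a constant $M$ independent of $x$ and $r$. So one of them has $p_v\ge\mu(B(x,r))/M$.

For this $v$, put $\zeta=O_v^{-1}\xi$ and $\phi=(\lambda_v^2/r)\,\phi_\zeta\circ S_v^{-1}$. Then $\|\nabla^2\phi\|_\infty\le1/r$, and by (3.5),
$$\int\partial_\xi\phi\,d\mu=\frac{\lambda_v}r\,p_v\int\partial_\zeta\phi_\zeta\,d\mu\ge\frac{\kappa_0\kappa_1}M\,\mu(B(x,r)).\qquad∎$$

*Proof of Theorem 1.2 in case (1).* Let $S=S_w$. Its fixed point lies in $U$, so the sets $U_n=S^{-n}U$ increase to $\mathbb R^d$. By (3.5), the measures $p_w^{-n}(S^{-n})_*\mu$ on $U_n$ are consistent under restriction. They define a Radon measure $\mu^\infty$ on $\mathbb R^d$ with $\mu^\infty|_U=\mu$.

Since $O_w$ preserves $V$, we have $\partial_\xi\mu^\infty=0$ as a distribution on all of $\mathbb R^d$, for every $\xi\in V$. Consequently
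$$\mu^\infty=\mathrm{Leb}_V\otimes\nu$$
for a Radon measure $\nu$ on $E$. (Lebesgue measure on $\{0\}$ is the unit mass.) If $E=\{0\}$, then $\mu$ is uniform on $U$, which is excluded. So $E\ne\{0\}$.

The conclusion of Lemma 3.4 holds for $\mu^\infty$ at every radius, with the same $\kappa$. Indeed, take $n$ so large that $B(x,3r/2)\subset U_n$ and $\lambda_w^nr\le\operatorname{diam}U$. Apply the lemma to the ball $S^nB(x,r)$ and the direction $O_w^n\xi$, and replace the resulting $\phi$ by $\lambda_w^{-n}\phi\circ S^n$.

We now show that $\nu$ is rough. Given $x\in E$, $r>0$ and a unit $\xi\in E$, take the function $\phi$ just obtained for the ball $B(x,5r/4)\subset\mathbb R^d$. It is supported in $B(x,15r/8)$. For $y\in E$, set
$$\psi(y)=\frac1{|B_V(0,2r)|}\int_V\phi(y+z)\,dz.$$
Then $\psi\in C_c^\infty(B_E(x,2r))$ and $\|\nabla^2\psi\|_\infty\le1/r$. The ball $B(x,5r/4)$ contains $B_V(0,3r/4)\times B_E(x,r)$, so
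$$\int\partial_\xi\psi\,d\nu=\frac1{|B_V(0,2r)|}\int\partial_\xi\phi\,d\mu^\infty\ge\kappa\Big(\frac38\Big)^{\dim V}\nu(B_E(x,r)).$$
This is (3.1).

Let $\pi$ be the projection onto $E$. As $\mu$ is the restriction of $\mu^\infty$ to a bounded set, $\pi_*\mu\le C\nu$. As $K$ spans $\mathbb R^d$, the measure $\pi_*\mu$ is not a point mass. Corollary 3.2 gives the lower bound.

For the upper bound, let $x\in K$ and $r\le1$. The point $x$ lies in a set $S_vK$ of diameter less than $r$ with $\lambda_v\ge r/C$. Hence $\mu(B(x,r))\ge p_v\ge\lambda_v^D\ge(r/C)^D$, and Theorem 1.1 applies. ∎

*Proof of Theorem 1.2 in case (2).* The upper bound is contained in Theorem 1.1. By Corollary 3.2, it is enough to prove that $\mu$ is rough.

Suppose it is not. Then (3.1) fails with $\kappa=1/n$ for some $x_n$, $r_n\le1$ and $\xi_n$. In particular, $B(x_n,r_n)$ meets $K$. Push $r_n^{-D}\mu$ forward by $x\mapsto(x-x_n)/r_n$, and call the resulting measure $\mu^{(n)}$ and its support $K_n$.

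The regularity bounds are uniform in $n$. Along a subsequence, therefore, $\xi_n\to\xi$, the measures $\mu^{(n)}$ converge vaguely to some $\mu'$, and the sets $K_n$ converge locally in the Hausdorff sense to $K'=\operatorname{supp}\mu'$. We have $\mu'(B(z,\rho))\asymp\rho^D$ for $z\in K'$ and $\rho\le1$. Also, $K'$ contains a point $y$ with $|y|\le1$.

The failure of (3.1), applied to $\pm\phi$, shows that $\int\partial_\xi\phi\,d\mu'=0$ for all $\phi\in C_c^\infty(B(0,2))$. So on the cylinder
$$Z=\{y+s\xi+z:\ |s|<\tfrac12,\ z\perp\xi,\ |z|<\tfrac12\}\subset B(0,2),$$
the measure $\mu'$ is a product $ds\,\nu(dz)$. The set $\Sigma=\operatorname{supp}\nu$ contains $0$, and
$$\nu(B(z,\rho))\asymp\rho^{D-1}\qquad\text{for }z\in\Sigma,\ |z|\le\tfrac14,\ \rho\le\tfrac18.\tag{3.6}$$

Because $D>1$, the measure $\nu$ has no atom at $0$. So there is $z_0\in\Sigma$ with $0<|z_0|<1/(4\Lambda)$. Approximate $y$ and $y+z_0$ by points of $K_n$, and join these by continua in $K_n$ using linear connectivity. A Hausdorff limit is a continuum in $K'$, of diameter less than $1/4$, containing $y$ and $y+z_0$.

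Its projection is a connected subset of $\Sigma$ containing $0$ and $z_0$. This projection therefore contains points at distances $0,2\rho,4\rho,\dots$ from the origin, up to $|z_0|$. The balls of radius $\rho$ about these points are disjoint. By (3.6), their total $\nu$-mass is at least a constant times $\rho^{D-2}$. Because $D<2$, this tends to infinity as $\rho\downarrow0$, which is impossible. ∎

### 3.3. Two Examples

Poincaré constants are subadditive under convolution. So if $\mu$ itself has Poincaré constant $C$, then $c_P(t)\le C+t$. We give two Ahlfors regular measures of non-integer dimension for which this happens.

**Example 3.5** (Connected is not enough). Let $\nu$ be the Cantor measure and $\ell$ the Lebesgue measure on $[0,1]$. The measure $\mu=\frac12(\nu\otimes\ell+\ell\otimes\nu)$ is Ahlfors regular of dimension $1+\log2/\log3\in(1,2)$, and its support is connected.

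Take independent $P\sim\nu\otimes\ell$ and $P'\sim\ell\otimes\nu$. The vertical unit segment through $P$ meets the horizontal one through $P'$. Integrating $\nabla f$ along the two segments gives
$$2\,\mathrm{Var}_\mu(f)\le\mathbb E\big(f(P)-f(P')\big)^2\le4\int|\nabla f|^2\,d\mu.$$
Hence $c_P(t)\le2+t$.

**Example 3.6** (Dimension above two). Let $\nu$ be the natural measure on the Sierpiński carpet. For $i=1,2,3$, consider the measure on $[0,1]^3$ under which the $i$th coordinate is uniform and the other two have law $\nu$, independently of it. Let $K_i$ be its support, and let $\mu$ be the average of the three measures. Then $\mu$ is Ahlfors regular of dimension $1+\log8/\log3$.

Each $K_i$ is linearly connected, because the carpet is. Suppose $x\in K_i$ and $y\in K_j$ satisfy $|x-y|<3^{-n}$. They lie in closed triadic cubes of side $3^{-n}$ whose vertices belong to $K_i$ and $K_j$ respectively. These cubes touch, so they share a vertex, which lies in $K_i\cap K_j$. It follows that $K$ is linearly connected.

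Each $K_i$ is a union of unit segments, indexed by points of the carpet. Let $a_i$ be the mean of $f$ on such a segment, and put $\mathcal I=\int|\nabla f|^2\,d\mu$. On each segment, $(f-a_i)^2$ is at most the integral of $|\nabla f|^2$ over that segment.

Draw $(x_1,x_2)$ and $(x_2,x_3)$ from $\nu$, conditionally independently given $x_2$. The corresponding segments of $K_3$ and $K_1$ meet, so $\mathbb E(a_3-a_1)^2\le6\mathcal I$. This bounds both $\mathbb E\,\mathrm{Var}(a_3\mid x_2)$ and $(\mathbb Ea_3-\mathbb Ea_1)^2$. The same holds with the indices permuted.

Under $\nu$, the pairs of ternary digits of $(x_1,x_2)$ are i.i.d. and uniform on $\{0,1,2\}^2\setminus\{(1,1)\}$. By Witsenhausen's tensorization theorem [Wi75], the maximal correlation $\varrho$ of $x_1$ and $x_2$ equals that of one pair of digits, so $\varrho<1$. On mean-zero functions, the sum of the two conditional expectations has norm at most $1+\varrho$. Therefore
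$$(1-\varrho)\,\mathrm{Var}(a_3)\le\mathbb E\,\mathrm{Var}(a_3\mid x_1)+\mathbb E\,\mathrm{Var}(a_3\mid x_2)\le12\mathcal I,$$
and likewise for $a_1$ and $a_2$. Together these estimates give $\mathrm{Var}_\mu(f)\le C\mathcal I$.

## 4. The Walk Dimension

### 4.1. Consequences of the Heat Kernel Bounds

Assume the hypotheses of Theorem 1.3. All norms in this section refer to $\mu$. For $u\in L^2(\mu)$, put
$$\mathcal D_s(u)=\langle u,u-T_su\rangle=\frac12\iint(u(x)-u(y))^2h_s(x,y)\,d\mu\,d\mu,\qquad J_\rho(u)=\iint_{|x-y|\le\rho}(u(x)-u(y))^2\,d\mu\,d\mu.$$
By the spectral theorem, $\mathcal D_s(u)/s$ is nonincreasing in $s$, and $\|u-T_su\|_2^2\le\mathcal D_s(u)$.

**Lemma 4.1.** *There is an integer $L$ such that, for all $0<r\le1$ and $\rho\ge r$,*
$$J_\rho(u)\le\frac2a\,\rho^{D+\beta}r^{-\beta}\,\mathcal D_{r^\beta}(u),\qquad\mathcal D_{r^\beta}(u)\le\frac1a\,r^{-D}J_{Lr}(u).\tag{4.1}$$

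*Proof.* For $\rho\le1$, the lower bound in (1.1) gives $J_\rho(u)\le\frac2a\rho^D\mathcal D_{\rho^\beta}(u)$. Monotonicity of $\mathcal D_s/s$ then yields the first inequality. For $\rho>1$, use $J_\rho=J_1$.

Next, the upper bound in (1.1) and the first inequality give
$$\mathcal D_{r^\beta}(u)\le\frac{r^{-D}}{2a}\Big(J_{Lr}(u)+\sum_{k\ge L}e^{-ak}J_{(k+1)r}(u)\Big)\le\frac{r^{-D}}{2a}J_{Lr}(u)+\frac{\mathcal D_{r^\beta}(u)}{a^2}\sum_{k\ge L}e^{-ak}(k+1)^{D+\beta}.$$
Choose $L$ so that the last term is at most $\frac12\mathcal D_{r^\beta}(u)$. ∎

**Lemma 4.2.** *There is $q>2$ such that, for $0<r\le1$ and every function $G$ constant on the cells of Section 2.1,*
$$\|G-\bar G\|_q^2\le Cr^{-\beta}\,\mathcal D_{r^\beta}(G).$$

*Proof.* Choose $q>2$ with $\vartheta=\frac D\beta\big(1-\frac2q\big)<1$, and put $\tau=r^\beta$. Let $\Pi$ be the operator of averaging over cells. It is a contraction on $L^q$.

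Jensen's inequality, (1.1), and the bound $m_i\ge r^D/C$ give
$$\|T_s\|_{2\to\infty}^2\le Cs^{-D/\beta}\quad(s\le1),\qquad\|\Pi\|_{2\to\infty}^2\le C\tau^{-D/\beta}.$$
Interpolating with the $L^2$ contractions, we get $\|T_s\|_{2\to q}^2\le Cs^{-\vartheta}$ and $\|\Pi\|_{2\to q}^2\le C\tau^{-\vartheta}$.

Let $s_k=2^k\tau$, and choose $k_0\ge0$ with $s_{k_0}\in(\frac12,1]$. Since $\Pi G=G$,
$$G-\bar G=\Pi(G-T_\tau G)+\sum_{k<k_0}\Pi T_{s_k}(G-T_{s_k}G)+\Pi T_{s_{k_0}}(G-\bar G).$$
Write $M=\mathcal D_\tau(G)/\tau$. Then $\|G-T_{s_k}G\|_2^2\le s_kM$, and (4.1) gives $\|G-\bar G\|_2^2=\frac12J_1(G)\le M/a$. Hence
$$\|G-\bar G\|_q\le C\sqrt M\,\Big(1+\sum_{k\le k_0}s_k^{(1-\vartheta)/2}\Big)\le C\sqrt M.\qquad∎$$

### 4.2. The Proof of Theorem 1.3

*The upper bound.* Use the notation of Section 2.1 with $r=\sqrt t$. Write $i\sim j$ if $|x_i-x_j|\le(L+2)r$. Ahlfors regularity gives $\sum_{j\sim i}m_j\le Cr^D$. By (2.2),
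$$J_{Lr}(G)\le\sum_{i\sim j}m_im_j(g_i-g_j)^2\le Ct\sum_{i\sim j}m_im_j(e_i+e_j)\le Ct\,r^D\,\mathcal I.$$
Lemma 4.1 now gives $\mathcal D_{r^\beta}(G)\le Ct\,\mathcal I$. Lemmas 2.2 and 4.2 turn this into
$$\mathrm{Ent}_\mu(G^2)\le Ct^{1-\beta/2}\,\mathcal I.$$
The remaining term in (2.1) is at most $Ct\,\mathcal I$. Thus $c(t)\le Ct^{1-\beta/2}$.

*The lower bound.* Take a bounded nonconstant $u$, and choose $s_0>0$ so small that $\varphi=T_{s_0}u$ is nonconstant. The spectral theorem gives $\mathcal D_s(\varphi)\le Cs$. By (4.1),
$$J_\rho(\varphi)\le C\rho^{D+\beta}\qquad\text{for all }\rho>0.\tag{4.2}$$

Let $\mathbf X=\mathbf Y+\sqrt t\,\mathbf Z$. Our test function is $f(x)=\mathbb E[\varphi(\mathbf Y)\mid\mathbf X=x]$, which is smooth, bounded and Lipschitz. (Such conditional expectations are also used in [KO24].) Let $\mathbf Y'$ be a conditionally independent copy of $\mathbf Y$ given $\mathbf X$, and put $\Delta=\varphi(\mathbf Y)-\varphi(\mathbf Y')$. Differentiation under the integral sign gives
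$$\nabla f(\mathbf X)=\frac1{2t}\,\mathbb E\big[\Delta\,(\mathbf Y-\mathbf Y')\mid\mathbf X\big].$$
From this and the law of total variance,
$$\int|\nabla f|^2\,d\mu_t\le\frac1{4t^2}\,\mathbb E\big[\Delta^2|\mathbf Y-\mathbf Y'|^2\big],\qquad\mathrm{Var}_{\mu_t}(f)=\mathrm{Var}_\mu(\varphi)-\tfrac12\mathbb E\Delta^2.\tag{4.3}$$

Let $\varrho_t$ be the density of $\mu_t$. With respect to $\mu\otimes\mu$, the pair $(\mathbf Y,\mathbf Y')$ has density
$$k_t(y,y')=\int\frac{\gamma_t(x-y)\,\gamma_t(x-y')}{\varrho_t(x)}\,dx.$$
For $y\in K$, keeping only the mass of $B(y,\sqrt t)$ shows that
$$\varrho_t(x)\ge C^{-1}t^{D/2}\,\gamma_t(x-y)\,e^{-|x-y|/\sqrt t}.$$
On the half-space $|x-y|\le|x-y'|$, we have $|y-y'|\le2|x-y'|$. There the integrand is therefore at most
$$Ct^{-D/2}\,e^{-|y-y'|/\sqrt t}\,\gamma_t(x-y')\,e^{3|x-y'|/\sqrt t}.$$
The other half-space is symmetric. Since $\mathbb Ee^{3|\mathbf Z|}<\infty$, integration gives $k_t(y,y')\le Ct^{-D/2}e^{-|y-y'|/\sqrt t}$.

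Combining this with (4.2), we obtain, for $j=0$ and $j=2$,
$$\mathbb E\big[\Delta^2|\mathbf Y-\mathbf Y'|^j\big]\le Ct^{-D/2}\sum_{k\ge1}e^{-k}(k\sqrt t)^j\,J_{k\sqrt t}(\varphi)\le Ct^{(\beta+j)/2}.$$
By (4.3), the energy of $f$ is at most $Ct^{\beta/2-1}$, while its variance tends to $\mathrm{Var}_\mu(\varphi)>0$. Hence $c_P(t)\ge t^{1-\beta/2}/C$ for small $t$. For the remaining $t\le1$, use $c_P(t)\ge t$. Since $2c_P\le c$, the proof is complete. ∎
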